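# Gaussian Universality Beyond Norm Concentration in Random Projected Entangled Pair States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a tensor-network Born model is an expectation value divided by the norm of the state. Known Gaussian-process limits for such outputs apply where this norm is nearly deterministic. We go beyond that regime for networks with independent complex Gaussian tensors and Pauli-type product observables. On an $n$-site square torus with bond dimension $D$ and fixed physical dimension, fully supported observables converge to a Gaussian process if and only if $n=o(D^8)$. For $D^4\ll n\ll D^8$ the norm does not concentrate and the unnormalized output has no Gaussian limit, but their excess fluctuations cancel in the ratio. On hypercubic tori of every fixed dimension $a\ge2$, the threshold says that the number of parameters must be much larger than $n^{3/2}$. We prove that no connected graph with one physical leg per tensor can do with fewer. For observables on a fixed set of sites of these tori, we find the limit law as $D\to\infty$ with $n\gg\log D$, with no upper bound on $n$. It is Gaussian exactly when every least-perimeter region containing the support is connected.

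---

A Gaussian-process (GP) limit reduces a large random model to a covariance kernel. Such limits are known for wide neural networks [1], Haar-random quantum neural networks [2], and tensor-train and canonical-polyadic kernel machines [3]. Wang, Liu and Yu [4] recently obtained them for expectation values in Haar-random matrix product states (MPS). They treated single-site observables and, for $D\gg n$, fully supported ones, and they found a breakdown at large physical dimension. They left open other geometries, other supports, and explicit input encodings.

For projected entangled pair states (PEPS) with independent entries, normalization is a basic obstacle. The analysis of Ref. [4] drops the norm, which is exponentially concentrated in that ensemble. Norm concentration also underlies the usual moment calculus on general graphs [5,6] and the typicality results for isometric PEPS [7]. Related work studies overlaps of random MPS and, numerically, of isometric PEPS [8]. In a large Gaussian PEPS, however, the norm fluctuates over many orders of magnitude. Following replica predictions [9], Cheng [10] proved that local observables can still be estimated efficiently. To our knowledge, no Gaussian limit theorem for normalized global outputs was known in this regime.

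Here we determine exactly when these outputs are Gaussian on hypercubic tori. We also prove a matching parameter lower bound for all graphs, and classify the few-site limits (Table I). The Gaussian limit rests on a polynomial substitute for the inverse norm. The lower bound rests on a noncompact symmetry that preserves the numerator of the output while changing its denominator.

**Table I.** Results on the square torus at fixed physical dimension, as $n\to\infty$.

| Output | Regime | Gaussian limit? |
|---|---|---|
| Fixed support, normalized | $D\to\infty$, $n\gg\log D$ | Iff all least-perimeter regions are connected |
| Full support, unnormalized | $n\gg D^4$ | No |
| Full support, normalized | $n\ll D^8$ | Yes |
| Any support $R$, normalized | $\lvert R\rvert\to\infty$, $\lvert R\rvert\gtrsim D^8$ | No |

*The framework—* Let $G=(V,E)$ be a connected simple graph with $n\ge2$ sites. Each site has a physical leg of even dimension $d$, and each bond $e$ has dimension $D_e\ge2$. The tensor $g_v$ at site $v$ has $s_v=d\prod_{e\ni v}D_e$ entries. All entries are independent standard complex Gaussians. Contracting the bonds gives $|\psi\rangle$.

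Fix Hermitian matrices $\Gamma_1,\dots,\Gamma_m$ on $\mathbb C^d$, with $m\ge2$ and $\{\Gamma_i,\Gamma_j\}=2\delta_{ij}I$. An input $x$ assigns a unit vector $x_v\in\mathbb R^m$ to each site, and we put $Q(x_v)=x_v\cdot\Gamma$. For a nonempty support $R\subseteq V$, define
$$
O_R(x)=\bigotimes_{v\in R}Q(x_v),\qquad C_R(x)=\frac{\langle\psi|O_R(x)|\psi\rangle}{\langle\psi|\psi\rangle},\qquad \mathcal K_R(x,x')=\prod_{v\in R}x_v\cdot x'_v .
$$
For qubits with $m=3$, these observables include every nontrivial Pauli string.

Write $\partial S$ for the set of bonds with exactly one end in $S$, and set
$$
w_S=d^{-|S|}\prod_{e\in\partial S}D_e^{-1},\qquad \mu=\sum_{\gamma}w_\gamma,\qquad \sigma^2=d^{-n}e^{-\mu},
$$
where $\gamma$ runs over the nonempty connected proper subsets of $V$. By *the torus* we mean $G=\mathbb Z_L^a$ with $a\ge2$ and $d$ fixed, $D_e=D$, and $n=L^a\to\infty$.

*Limit laws for few-site observables—* Fix a finite nonempty set $R\subset\mathbb Z^a$. Let $b$ be the least value of $|\partial S|$ over finite sets $S\supseteq R$, and let $\mathcal M$ be the finite family of minimizers.

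**Theorem 1.** *On the torus, let $D\to\infty$ with $\log D=o(n)$. Then, in finite-dimensional distributions,*
$$
D^{b/2}C_R(x)\ \longrightarrow\ \sum_{S\in\mathcal M}d^{-|S|/2}\prod_{\gamma\text{ component of }S}\xi_\gamma(x),
$$
*where the $\xi_\gamma$ are independent centered GPs with kernels $\mathcal K_{R\cap\gamma}$. The limit is Gaussian if and only if every $S\in\mathcal M$ is connected.*

Connected supports therefore give GPs. On the square lattice, so do two parallel dominoes facing each other across one row. Two sites at distance two along an axis give the non-Gaussian law $d^{-1}\xi_1\xi_2+d^{-3/2}\xi_3$.

*The sharp threshold for global observables—* Our main result concerns $R=V$.

**Theorem 2.** *On the torus, with any $D=D(L)\ge2$, the following are equivalent.*

1. *$n=o(D^{4a})$.*
2. *$C_V/\sigma$ is asymptotically a centered GP with kernel $\mathcal K_V$. That is, for any fixed number of inputs, the two characteristic functions differ by $o(1)$ at each argument, uniformly in the inputs.*
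3. *For some sequence of inputs, some affine rescaling of $C_V(x)$ converges in law to $\mathcal N(0,1)$.*

*In contrast, if $n/D^{2a}\to\infty$, then neither $\log\langle\psi|\psi\rangle$ nor $\log|\langle\psi|O_V(x)|\psi\rangle|$ is tight about any deterministic centering.*

The last statement excludes a Gaussian limit for the unnormalized output. Thus, for $D^{2a}\ll n\ll D^{4a}$, Gaussianity is produced by the normalization. Since $\mu\ge n/(dD^{2a})$, the variance $\sigma^2$ of the approximating GP is then a vanishing fraction of the Haar scale $d^{-n}$. The implication $1\Rightarrow2$ follows from a finite-size bound for arbitrary graphs, stated below as Theorem S1.

*A parameter bound for every geometry—* The breakdown follows from a lower bound of log-normal form on the tails.

**Theorem 3.** *For any network in the framework, any $R$ and any $x$, let $M$ be a median of $|C_R(x)|$ and let $\theta=|R|^{-1/2}\sum_{v\in R}s_v^{-1}$. For $0<J\le|R|^{1/2}$,*
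$$
\Pr\Big(|C_R(x)|\ge \tfrac1{16}Me^{\theta J/125}\Big)\ \ge\ \tfrac1{16}e^{-250J^2}. \tag{1}
$$
*Consequently, if $|R|\to\infty$ and an affine rescaling of $C_R(x)$ converges to $\mathcal N(0,1)$, then $|R|^{-3/2}\sum_{v\in R}s_v\to\infty$.*

A Gaussian global output thus needs many more than $n^{3/2}$ parameters on every graph. The torus has $ndD^{2a}$ parameters, so by Theorem 2 it attains this bound.

*Proof of Theorems 1–3—* We outline the arguments here. Complete proofs are in the Supplemental Material.

Centering the double-layer tensors expands the norm as $Z=\sum_Sz_S$, as in Ref. [10]. We introduce the counterterm $W=\sum_S(-1)^{c(S)}z_S$, where $c(S)$ counts connected components, and multiply both the numerator and the denominator of the output by it. Their moments become partition functions of signed permutation models.

We evaluate these by a polymer expansion [11]. Its first-order term may diverge, but the signs make it linear in the number of replicas. It therefore only changes the scale, giving the factor $e^{-\mu}$. Every other extensive contribution pays for a cut twice. We conclude that $WZ$ concentrates and that the modified numerator has kurtosis $3+o(1)$. A fourth-moment argument, in the spirit of Ref. [12], gives the GP.

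For Theorem 3, a Lorentz boost $h$ of a physical leg satisfies $h^\dagger Qh=Q$, so it changes only the norm. Weakening these boosts on about $J\sqrt{|R|}$ random sites enlarges the output at a controlled cost in probability. Lower bounds on fluctuations by coupling to a nearby measure were developed in Ref. [13].

Theorem 1 uses fractional moments [14] of ratios of partial norms. The expansion and the one-site inverse-moment bound used there also appear in Ref. [10].

*Discussion—* We have shown that, for Gaussian PEPS, discarding the norm gives the wrong Gaussian threshold, and that the correct one is the least parameter count allowed on any graph. For few-site observables, Gaussianity is instead decided by an isoperimetric problem.

We do not determine the limit law at $n\asymp D^{4a}$. For growing supports smaller than $V$, we prove only the necessary condition of Theorem 3. Our results concern the Gaussian ensemble, not the unitary-embedded ensemble of Ref. [4]. The constant $A$ in Theorem S1 is very large, so that bound is not informative at practical bond dimensions.

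---

# Supplemental Material

## SI. Preliminaries

### A. Centered expansion and replica formula

Let $\Phi_e$ project onto the normalized maximally entangled state of bond $e$. Rescale $\psi$ by a constant so that
$$
\langle\psi|\textstyle\bigotimes_vO_v|\psi\rangle=\operatorname{tr}\Big[\big(\bigotimes_v\frac{O_v}{d}\otimes\bigotimes_e\Phi_e\big)\bigotimes_vg_vg_v^\dagger\Big].
$$
Write $g_vg_v^\dagger=I+Y_v$. Let $z_S$ be this trace with all $O_v=I$, and with $g_vg_v^\dagger$ replaced by $Y_v$ on $S$ and by $I$ elsewhere. Define $z_S(x)$ in the same way, but with $O_v=Q(x_v)$ on $S\cap R$.

A site carrying $I$ traces out its bonds separately, so both quantities factorize over the components of $S$. Since $Q(x_v)$ is traceless,
$$
Z:=\langle\psi|\psi\rangle=\sum_{S\subseteq V}z_S,\qquad \langle\psi|O_R(x)|\psi\rangle=\sum_{S\supseteq R}z_S(x). \tag{S1}
$$

For a permutation $\tau$ of $K$ replicas, let $P_\tau$ be the corresponding operator. Let $|\tau|$ be $K$ minus the number of cycles, which is the least number of transpositions with product $\tau$.

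Wick's theorem gives $\mathbb E(gg^\dagger)^{\otimes K}=\sum_\tau P_\tau$. By inclusion–exclusion, placing $Y$ on a set of replicas and $I$ on the others retains the permutations that move exactly that set. If replica $i$ carries the observables $O_{i,v}$, then
$$
\mathbb E\prod_{i=1}^Kz_{S_i}=\sum_{(\tau_v)}\ \prod_v d^{-K}\operatorname{tr}\Big(P_{\tau_v}\bigotimes_iO_{i,v}\Big)\prod_{e=uv}D_e^{-\ell_e},\qquad \ell_e=|\tau_u^{-1}\tau_v|, \tag{S2}
$$
where $\tau_v$ moves exactly $\{i:v\in S_i\}$. In particular, $\mathbb Ez_S^2=\mathbb Ez_S(x)^2=w_S$.

### B. Two counting bounds

Let $\bar S$ be $S$ together with its neighbors, and put $\|S\|=|S|+|\partial S|\ge|\bar S|$. Let $\mathcal S_R$ be the family of sets $S\supseteq R$ all of whose components meet $R$.

**Lemma 1.** *For $0<\lambda<1$, $\ \sum_{S\in\mathcal S_R}\lambda^{|S|}(1-\lambda)^{|\partial S|}\le1$.*

*Proof.* Open each site independently with probability $\lambda$. The term for $S$ is at most the probability that $S$ is the union of the open clusters meeting $R$. ∎

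A *patch* is a connected set with a permutation of $K\le8$ replicas at each site. Its *cells* are its maximal connected subsets of constant permutation. We exclude patches having $V$ as a cell. With $y=1/(8\cdot8!)$, give a patch $\mathcal I$ the weight
$$
\nu(\mathcal I)=\prod_{\text{cells }c}(3/4)^{|c|}y^{|\partial c|}.
$$

**Lemma 2.** *For every site $v$, $\ \sum_{\mathcal I\ni v}\nu(\mathcal I)\le1$.*

*Proof.* Induct on the maximal number of cells. Removing the cell $c\ni v$ leaves smaller patches, attached to distinct bonds of $\partial c$. By induction, each such bond contributes a factor of at most $1+1$. The sum is therefore at most $8!\sum_{c\ni v,\,c\ne V}(3/4)^{|c|}(2y)^{|\partial c|}$. Since $|\partial c|\ge1$, Lemma 1 bounds this by $8!\cdot8y=1$. ∎

## SII. Statement for a General Graph

Set $A=16/y^4$ and $q_e=A/D_e^2$. For a coloring $\rho$ of $V$ with three colors, let $\partial\rho$ be the set of bonds whose ends differ. Define
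$$
\varepsilon=\sum_{\rho\text{ nonconstant}}\ \prod_{e\in\partial\rho}q_e,\qquad \delta=\sqrt\varepsilon+(3/4)^n .
$$

**Theorem S1.** *Suppose $D_e^2\ge A$ for every bond. For all inputs $x^1,\dots,x^p$ and all $t\in\mathbb R^p$,*
$$
\Big|\mathbb E\,e^{\mathrm i\sum_it_iC_V(x^i)/\sigma}-e^{-\frac12\sum_{i,j}t_it_j\mathcal K_V(x^i,x^j)}\Big|=O\big((1+\|t\|_1)^3\,\delta^{1/8}\big).
$$
*The implied constant is absolute.*

Together with the next lemma, this proves $1\Rightarrow2$ in Theorem 2.

**Lemma 3.** *On the torus, $n=o(D^{4a})$ implies $\varepsilon=O(nD^{-4a})$.*

*Proof.* We use the standard random-cluster comparison [15]. A related random-cut description of MPS fourth moments appears in Ref. [16].

Delete bonds independently with probability $q=A/D^2$, and let $c$ be the number of components left. Expanding $\prod_e\big(q+(1-q)\mathbf 1[e\notin\partial\rho]\big)$ and summing over $\rho$ gives $3+\varepsilon=\mathbb E\,3^c$. Under the measure reweighted by $3^c$, the graph is therefore connected with probability at most $3/(3+\varepsilon)$.

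Under that measure, each bond is deleted with conditional probability at most $3q$, given all other bonds. Sequential coupling gives $3/(3+\varepsilon)\ge1-u$, where $u$ is the probability of disconnection under independent deletion with probability $3q$. Hence $\varepsilon\le3u/(1-u)$.

For $L\ge5$, the neighbors $0$ and $e_1$ are joined by $2a$ bond-disjoint paths of length at most $9$. These are the bond itself, the $2a-2$ paths $0,\pm e_j,e_1\pm e_j,e_1$, and the path with successive corners $0,\,-e_1,\,-e_1+2e_2,\,2e_1+2e_2,\,2e_1,\,e_1$. Any disconnection separates two neighbors, so $u\le an(27q)^{2a}$. ∎

## SIII. Moments with Counterterms

In this section and Sec. SIV A, $R=V$ and all implied constants are absolute. We may assume $\varepsilon\le0.008$, since otherwise Theorem S1 is trivial. Put
$$
F(x)=d^{n/2}\langle\psi|O_V(x)|\psi\rangle,\qquad W_u=\sum_{S\not\ni u}(-1)^{c(S)}z_S .
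$$
The counterterm $W_u$ does not depend on $g_u$. It is invariant under unitaries acting on single physical legs.

**Proposition 4.** *For $(k,j)\in\{(0,1),(0,2),(2,0),(4,0)\}$ and any sites $u_1,\dots,u_{k+j}$,*
$$
\mathbb E\Big[F(x)^kZ^j\prod_{i=1}^{k+j}W_{u_i}\Big]=(k-1)!!\;e^{-(3k/2+j)\mu}\,\big(1+O(\delta)\big),
$$
*where $(-1)!!=1$.*

The rest of this section proves the proposition.

### A. Configurations and islands

Apply (S2) with $K=2(k+j)$, and call the $k$ replicas of $F$ *marked*. Since $Q^2=I$ and $\operatorname{tr}Q=0$, a permutation contributes only if each of its cycles contains an even number of marked replicas. We consider only such permutations. Their site factor is $d^{k/2-|\tau_v|}$.

Call a permutation *good* if it is a product of disjoint transpositions pairing the marked replicas and it fixes all the others. There are $(k-1)!!$ good permutations, each with site factor $1$. All other permutations are *bad*. They have fewer cycles, so their site factor is at most $1/2$.

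The weight $\omega(\tau)$ of a configuration is the product of its site factors, its bond factors $D_e^{-\ell_e}$, and a factor $(-1)^{c(S_i)}\mathbf 1[u_i\notin S_i]$ for each counterterm replica $i$. Here $S_i$ is the set of sites at which $i$ is moved.

An *island* is a connected component of the set of bad sites, together with its permutations. Counterterm replicas are moved only at bad sites, so their factors split over the islands.

Put $r_e=2/(y^2D_e)$, so that $q_e=4r_e^2$ and $r_e\le1/2$. Write $r(\partial S)=\prod_{e\in\partial S}r_e$. Then
$$
\sum_{\emptyset\ne S\ne V}r(\partial S)^2\le\varepsilon . \tag{S3}
$$
Let $B$ be the set of bad sites and $\Delta$ the set of bonds with $\ell_e\ge1$. Each bond of $\Delta$ satisfies $D_e^{-\ell_e}\le\frac12y^2r_e^{\ell_e}$ and borders at most two cells. Unless $V$ is a single bad cell, it follows that
$$
|\omega(\tau)|\le(2/3)^{|B|}\,2^{-|\Delta|}\prod_{\text{islands }\mathcal I}\nu(\mathcal I)\prod_er_e^{\ell_e}. \tag{S4}
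$$

Call an island *plain* if it is not $V$ and all its neighbors carry the same good permutation. For a connected set $\gamma\ne V$, let $f(\gamma)$ be the total weight of configurations that are bad on $\gamma$ and equal a fixed good $\pi$ elsewhere. Relabeling the marked replicas shows that $f(\gamma)$ does not depend on $\pi$.

Write $\gamma\not\sim\gamma'$ if the two sets intersect or are adjacent. For a family $\mathcal A$ of connected proper subsets, let $\Xi(\mathcal A)$ be the sum of $\prod f(\gamma)$ over all subfamilies of pairwise disjoint, nonadjacent sets.

Filling each plain island with its surrounding permutation leaves the other islands and their neighbors unchanged. It produces a *reduced* configuration, meaning one with no plain island. Summing over the preimages of each reduced configuration gives
$$
\mathbb E\Big[F^kZ^j\prod_iW_{u_i}\Big]=\sum_{\tau\text{ reduced}}\omega(\tau)\,\Xi(\mathcal A_\tau). \tag{S5}
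$$
Here $\mathcal A_\tau$ consists of those $\gamma$ for which $\tau$ is constant and good on $\bar\gamma$. Each constant good configuration contributes $\Xi_{\rm all}$, the value of $\Xi$ on the full family.

### B. Only the first order survives

We show that every family $\mathcal A$ satisfies $\Xi(\mathcal A)>0$ and
$$
\log\Xi(\mathcal A)=\sum_{\gamma\in\mathcal A}f(\gamma)+O(\varepsilon). \tag{S6}
$$

Let $\nu(\gamma)$ be the total weight of the patches on $\gamma$. Define
$$
\bar f(\gamma)=(4/5)^{\|\gamma\|}\nu(\gamma)\,r(\partial\gamma),\qquad \chi(\gamma)=2\sum_{\gamma'\not\sim\gamma}\bar f(\gamma').
$$
By Lemma 2 and (S3), $\sum_{\gamma\ni v}\bar f(\gamma)\le\sqrt\varepsilon\le0.09$. Hence $\chi(\gamma)\le0.18\|\gamma\|\le\|\gamma\|\log(6/5)$. By (S4), $|f(\gamma)|e^{\chi(\gamma)}\le\bar f(\gamma)$.

Following Dobrushin [11], we prove by induction on $|\mathcal A|$ that $\Xi(\mathcal A)>0$ and that removing one set $\gamma$ changes $\log\Xi$ by at most $2\bar f(\gamma)$. Splitting according to whether $\gamma$ is used gives
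$$
\frac{\Xi(\mathcal A)}{\Xi(\mathcal A\setminus\{\gamma\})}=1+f(\gamma)e^{h},\qquad e^h=\frac{\Xi(\mathcal A\setminus\{\gamma':\gamma'\not\sim\gamma\})}{\Xi(\mathcal A\setminus\{\gamma\})}.
$$
Telescoping the induction hypothesis gives $|h|\le\chi(\gamma)$. Thus $|f(\gamma)e^h|\le\bar f(\gamma)\le1/2$, which closes the induction.

The same bounds give $|\log(1+fe^h)-f|\le\bar f^2+\bar f\chi\le2\bar f\chi$. Adding the sets one at a time, the error in (S6) is at most $4\sum_{\gamma\not\sim\gamma'}\bar f(\gamma)\bar f(\gamma')$. Now use $r(\partial\gamma)r(\partial\gamma')\le\frac12[r(\partial\gamma)^2+r(\partial\gamma')^2]$ and $\sum_{\gamma'\not\sim\gamma}\nu(\gamma')\le\|\gamma\|$. The error is at most
$$
4\sum_\gamma\|\gamma\|(4/5)^{\|\gamma\|}r(\partial\gamma)^2=O(\varepsilon).
$$

### C. The first order is linear in the number of replicas

Call an island surrounded by $\pi$ *elementary* if it is a single cell at distance one from $\pi$. Every other such island $\gamma$ has two nonempty subsets $S,S'$ with $\ell_e\ge\mathbf 1[e\in\partial S]+\mathbf 1[e\in\partial S']$ for all $e$:

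- If some site is at distance at least two from $\pi$, take $S=\gamma$ and let $S'$ be the set of all such sites.
- Otherwise let $S$ be one level set of $\tau$ in $\gamma$, and let $S'=\gamma\setminus S$. Distinct permutations at distance one from $\pi$ are at distance two from each other.

So $\prod_er_e^{\ell_e}\le r(\partial S'')^2$ for one choice $S''\in\{S,S'\}$. Sum first over the islands containing a fixed site of $S''$, and then over $S''$. By (S4), Lemma 2 and (S3), nonelementary islands contribute at most $\varepsilon$ in absolute value to $\sum_\gamma f(\gamma)$.

An elementary island carries $\pi\cdot(i\,i')$, where $\{i,i'\}$ is any pair of replicas other than the $k/2$ pairs of $\pi$. Put $\epsilon_i=-1$ for counterterm replicas and $\epsilon_i=1$ otherwise. If $\gamma$ avoids $u_1,\dots,u_{k+j}$, the island has weight $\epsilon_i\epsilon_{i'}w_\gamma$. Because $\sum_i\epsilon_i=0$,
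$$
\sum_{i<i'}\epsilon_i\epsilon_{i'}-\frac k2=-\frac K2-\frac k2=-\Big(\frac{3k}2+j\Big).
$$
The sets containing a given site have total $w_\gamma$ at most $\sqrt\varepsilon$, by Lemma 1 and (S3). Therefore
$$
\log\Xi_{\rm all}=-(3k/2+j)\mu+O(\sqrt\varepsilon). \tag{S7}
$$

### D. The remaining reduced configurations

A set $\gamma\notin\mathcal A_\tau$ contains a bad site or an end of a bond of $\Delta$. By (S6),
$$
\Xi(\mathcal A_\tau)/\Xi_{\rm all}\le\exp\big[O(\varepsilon)+0.09(|B|+2|\Delta|)\big].
$$
There are at most $8!$ constant bad configurations, each with $|\omega|\le2^{-n}$. Relative to $\Xi_{\rm all}$, they contribute $O((3/4)^n)$. For every other $\tau$, (S4) gives
$$
|\omega(\tau)|\,\frac{\Xi(\mathcal A_\tau)}{\Xi_{\rm all}}\le O(1)\,(3/4)^{|B|}\prod_{\mathcal I}\nu(\mathcal I)\prod_er_e^{\ell_e}. \tag{S8}
$$
By Lemma 2, those with $B=V$ also contribute $O((3/4)^n)$.

Any remaining nonconstant reduced configuration contains two different good permutations, so $k=4$. Let $\rho_+(v)$ and $\rho_-(v)$ be the next and the previous marked replica on the cycle of $\tau_v$ through the marked replica $1$. These are two nonconstant colorings with colors $\{2,3,4\}$. At a good site, each determines $\tau_v$. We claim that
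$$
\ell_e\ge\mathbf 1[e\in\partial\rho_+]+\mathbf 1[e\in\partial\rho_-]. \tag{S9}
$$

Only the case $\ell_e=1$ needs proof. One permutation is then obtained from the other by cutting a cycle into two arcs and closing each. If that cycle avoids replica $1$, neither color changes. Otherwise the arc containing $1$ has an even number of marked replicas, so it contains another one. If this replica comes after $1$ on the arc, $\rho_+$ is unchanged. If it comes before, $\rho_-$ is unchanged. This proves (S9).

Hence $\prod_er_e^{\ell_e}\le r(\partial\rho)^2$ for some $\rho\in\{\rho_+,\rho_-\}$. The configuration is determined by $\rho$ and its islands. No island is plain, so each contains an end of a bond of $\partial\rho$. By Lemma 2, summing over the islands costs a factor of at most $2$ for each such end. These configurations therefore contribute at most
$$
O(1)\sum_{\rho\text{ nonconstant}}4^{|\partial\rho|}r(\partial\rho)^2=O(\varepsilon)
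$$
to the sum of (S8). Together with (S5) and (S7), this proves Proposition 4. ∎

## SIV. Limit Laws of the Normalized Outputs

### A. Global outputs: proof of Theorem S1

Fix a site $o$, and set $X(x)=e^{3\mu/2}W_oF(x)$ and $\widetilde Z=e^\mu W_oZ$. The polynomial $W_o$ has mean one, so it is almost surely nonzero. Thus $C_V(x)/\sigma=X(x)/\widetilde Z$. Proposition 4 gives
$$
\mathbb E(\widetilde Z-1)^2=O(\delta),\qquad \mathbb EX^2=1+O(\delta),\qquad \mathbb EX^4=3+O(\delta). \tag{S10}
$$

**One input.** Given all tensors except $g_o$, we have $X(x)=g_o^\dagger Hg_o$. Here $H$ is the tensor product of $Q(x_o)$ with a Hermitian matrix, so $\operatorname{tr}H=0$. The conditional second moment is $\operatorname{tr}H^2$, and the conditional fourth moment is $3(\operatorname{tr}H^2)^2+6\operatorname{tr}H^4$. By (S10),
$$
\mathbb E\operatorname{tr}H^2=1+O(\delta),\qquad \operatorname{Var}(\operatorname{tr}H^2)+\mathbb E\operatorname{tr}H^4=O(\delta). \tag{S11}
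$$

**Two inputs.** Let primes refer to a second input $x'$. The conditional joint cumulant of $(X,X,X',X')$ is a sum of six traces, each at most $(\operatorname{tr}H^4\operatorname{tr}H'^4)^{1/2}$ in modulus. Hence
$$
\mathbb EX^2X'^2=1+2\,\mathbb E(\operatorname{tr}HH')^2+O(\delta). \tag{S12}
$$
If $x_o\perp x'_o$, then $\operatorname{tr}HH'=0$.

Expanding $(W_o-W_u)^4$ in Proposition 4 shows that replacing $o$ by another site $u$ changes $X$ by $O(\delta^{1/4})$ in $L^4$. So $\mathbb EX^2X'^2=1+O(\delta^{1/4})$ whenever $x_u\perp x'_u$ at some site $u$.

For general $x'$, decompose each $x'_v$ along $x_v$ and an orthogonal unit vector $x_v^\perp$. By multilinearity, $X'=\sum_{U\subseteq V}a_UX(x^U)$, where $x^U$ equals $x^\perp$ on $U$ and $x$ elsewhere. Here $\sum_Ua_U^2=1$ and $a_\emptyset=\mathcal K:=\mathcal K_V(x,x')$.

The map $g_v\mapsto Q(x_v)g_v$ preserves the law of the tensors and $W_o$. It reverses the sign of $X(x^U)$ if $v\in U$ and fixes it otherwise. All cross terms therefore vanish, and
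$$
\mathbb EXX'=\mathcal K+O(\delta),\qquad \mathbb EX^2X'^2=3\mathcal K^2+(1-\mathcal K^2)+O(\delta^{1/4}).
$$
Since $\mathbb EXX'=\mathbb E\operatorname{tr}HH'$, comparison with (S12) gives
$$
\mathbb E(\operatorname{tr}HH'-\mathcal K)^2=O(\delta^{1/4}). \tag{S13}
$$

**Characteristic functions.** Let $H_t=\sum_it_iH(x^i)$. Since $\operatorname{tr}H_t=0$, the conditional characteristic function of $\sum_it_iX(x^i)$ is $\prod_\lambda e^{-\mathrm i\lambda}/(1-\mathrm i\lambda)$, over the eigenvalues of $H_t$.

Each factor has modulus at most one and differs from $e^{-\lambda^2/2}$ by $O(|\lambda|^3)$. So the product differs from $e^{-\operatorname{tr}H_t^2/2}$ by $O((\operatorname{tr}H_t^2\operatorname{tr}H_t^4)^{1/2})$. By (S11), this error has mean $O(\|t\|_1^3\delta^{1/2})$.

By (S13), replacing $\operatorname{tr}H_t^2$ by $\sum t_it_j\mathcal K_V(x^i,x^j)$ costs $O(\|t\|_1^2\delta^{1/8})$. Finally, dividing by $\widetilde Z$ costs $O(\delta+\|t\|_1\delta^{1/2})$. This follows from (S10) by splitting on the event $|\widetilde Z-1|>1/2$. ∎

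### B. Few-site outputs: proof of Theorem 1

For $U\subseteq V$, let $Z_U=\sum_{S\subseteq U}z_S=\mathbb E[Z\mid g_v,\,v\in U]$, which is almost surely positive. Separating the components that meet $R$, or that contain a given $v\in U$, gives
$$
C_R(x)=\sum_{S\in\mathcal S_R}z_S(x)\frac{Z_{V\setminus\bar S}}{Z_V},\qquad 1-\frac{Z_{U\setminus v}}{Z_U}=\sum_{\substack{S\in\mathcal S_{\{v\}}\\S\subseteq U}}z_S\frac{Z_{U\setminus\bar S}}{Z_U}. \tag{S14}
$$

**A bound uniform in $n$.** Given the other tensors, $Z_U=g_v^\dagger(I/d\otimes N)g_v$ with $N\succeq0$ and $\operatorname{tr}N=Z_{U\setminus v}$. So $Z_U/Z_{U\setminus v}$ is a convex combination of variables each distributed as the mean of two independent unit exponentials.

By Jensen's inequality, its conditional moment of order $-\alpha_0$ is at most $2^{\alpha_0}\Gamma(2-\alpha_0)$. As $\alpha_0\downarrow0$, the $1/\alpha_0$ power of this bound tends to $2e^{-\Gamma'(2)}=1.310\ldots$. Fix $\alpha_0\in(0,1)$ for which that power is at most $4/3$. Removing sites one at a time gives
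$$
\mathbb E\,(Z_{U\setminus\bar S}/Z_U)^{\alpha_0}\le(4/3)^{\alpha_0\|S\|}.
$$

Define
$$
\frac1\alpha=\frac12+\frac1{\alpha_0},\qquad \lambda=\Big(\frac{2\sqrt2}3\Big)^{\alpha/2}<1,\qquad \eta=\frac1{1-\lambda}\Big(\frac4{3\sqrt D}\Big)^\alpha .
$$
By Hölder's inequality, the absolute moment of order $\alpha$ of a term in (S14) is at most
$$
\big[w_S^{1/2}(4/3)^{\|S\|}\big]^\alpha\le\lambda^{2|S|}\big((1-\lambda)\eta\big)^{|\partial S|}.
$$
Since $\alpha<1$, Lemma 1 shows that the sum over any subfamily $\mathcal F$ satisfies
$$
\mathbb E\Big|\sum_{S\in\mathcal F}(\text{term})\Big|^\alpha\le\max_{S\in\mathcal F}\lambda^{|S|}\eta^{|\partial S|}. \tag{S15}
$$

**Reduction to the minimizers.** For large $D$ we have $\eta<1$. Applied to the second sum in (S14), the bound (S15) is at most $\max(\eta,\lambda^n)\to0$. Hence $Z_{V\setminus\bar S}/Z_V\to1$ in probability for every fixed $S$.

In the first sum, (S15) is $O(D^{-\alpha(b+1)/2})$ for the sets with $|\partial S|>b$. It is at most $\lambda^{n/2}$ for the sets with $|S|\ge n/2$. Both bounds are $o(D^{-\alpha b/2})$.

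The remaining sets have bounded size, by the isoperimetric inequality $|S|=O(|\partial S|^{a/(a-1)})$ for $|S|\le n/2$ [17]. Their components meet $R$, so for large $L$ they can be identified with subsets of $\mathbb Z^a$. They are exactly the members of $\mathcal M$, since a minimizer has no component disjoint from $R$. Thus
$$
D^{b/2}C_R(x)=\sum_{S\in\mathcal M}d^{-|S|/2}\prod_{\gamma\text{ component of }S}\frac{z_\gamma(x)}{\sqrt{w_\gamma}}+o(1)\quad\text{in probability}.
$$

**Joint Gaussianity of the components.** Apply (S2) to fixed connected sets $\gamma_1,\dots,\gamma_K$, and let $A_v=\{i:v\in\gamma_i\}$. For a bond $e=uv$, the permutation $\tau_u^{-1}\tau_v$ moves every element of $A_u\triangle A_v$. So $\ell_e\ge|A_u\triangle A_v|/2$, and the right sides sum to $\frac12\sum_i|\partial\gamma_i|$. After division by $\prod_i\sqrt{w_{\gamma_i}}$, only configurations with equality on every bond survive as $D\to\infty$.

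Equality means that $\tau_u^{-1}\tau_v$ is an involution moving exactly $A_u\triangle A_v$. Then $\tau_u$ and $\tau_v$ agree on $A_u\cap A_v$ and preserve it. So each nontrivial cycle of $\tau_u$ is either a cycle of $\tau_v$, or a transposition of two replicas fixed by $\tau_v$.

By connectedness, the cycle through $i$ is the same throughout $\gamma_i$, and all its members have the same set. At a bond of $\partial\gamma_i$ we see that it is a transposition. The surviving configurations are therefore the pairings of replicas with equal sets. A pair with set $\gamma$ and inputs $x,x'$ contributes $\mathcal K_{R\cap\gamma}(x,x')$. These are the Wick moments of the $\xi_\gamma$, and the method of moments gives the stated limit.

If every minimizer is connected, the limit is linear in the $\xi_\gamma$. Otherwise it is a Gaussian polynomial of some degree $h\ge2$, because distinct sets give distinct monomials. Its modulus then exceeds a large level $T$ with probability at least $e^{-cT^{2/h}}$ [18], so it is not Gaussian. ∎

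## SV. Breakdown of Gaussianity

### A. Boost coordinates

At a site $v\in R$, choose a basis in which $Q(x_v)=\sigma_z\otimes I_{d/2}$, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. Regard $g=g_v$ as a $2\times(s/2)$ matrix, with $s=s_v\ge4$. The boost
$$
h(\beta,\phi)=\exp\big[\tfrac\beta2(\sigma_x\cos\phi+\sigma_y\sin\phi)\big],\qquad\beta\ge0,
$$
satisfies $h\sigma_zh=\sigma_z$. So $g\mapsto hg$ leaves $\langle\psi|O_R(x)|\psi\rangle$ unchanged.

**Lemma 5.** *One can write $g=h(\beta,\phi)g^0$ so that, with $\Lambda=\|g^0\|^2$ and $\zeta=\Lambda(\cosh\beta-1)$, the variables $g^0,\zeta,\phi$ are independent. Moreover $\zeta$ is a unit exponential, $\phi$ is uniform, and $\Lambda\sim\mathrm{Gamma}(s-1)$.*

*Proof.* Write $gg^\dagger=\frac12(b_0I+b_x\sigma_x+b_y\sigma_y+b_z\sigma_z)$. Its Wishart density on the positive cone is proportional to $(b_0^2-b_x^2-b_y^2-b_z^2)^{s/2-2}e^{-b_0}$. Substitute
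$$
(b_0,b_x,b_y)=\Lambda(\cosh\beta,\ \sinh\beta\cos\phi,\ \sinh\beta\sin\phi).
$$
Then $g^0=h^{-1}g$ has Gram matrix $\frac12(\Lambda I+b_z\sigma_z)$. Also $db_0\,db_x\,db_y=\Lambda\,d\Lambda\,d\zeta\,d\phi$. The density becomes proportional to
$$
\Lambda(\Lambda^2-b_z^2)^{s/2-2}e^{-\Lambda}e^{-\zeta},\qquad|b_z|<\Lambda,
$$
which gives the stated laws. Given $gg^\dagger$, the law of $g^0$ is invariant under right multiplication by unitaries, so it depends only on $(\Lambda,b_z)$. This gives the independence. ∎

### B. Proof of Theorem 3

Let $\kappa=1/250$. Select each site of $R$ independently with probability $p=J/\sqrt{|R|}$. At each selected site, replace $(\zeta,\phi)$ by $(\kappa\zeta,\phi')$, with a fresh uniform angle $\phi'$. Let $Z'$ and $C'$ be the new norm and output. The numerator is unchanged, so $C'=CZ/Z'$, where $C=C_R(x)$.

**Cost in probability.** At each site of $R$, the new law has density $1-p+p\kappa^{-1}e^{-(1/\kappa-1)\zeta}$ with respect to the old one. The second moment of this density is at most $1+p^2/\kappa$. By Cauchy–Schwarz, for every $T$,
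$$
\Pr(|C|\ge T)\ge e^{-J^2/\kappa}\Pr(|C'|\ge T)^2. \tag{S16}
$$

**Gain in size.** Put $\eta_v=\zeta_v/\Lambda_v=\cosh\beta_v-1$. With everything else fixed, the boost at $v$ multiplies the norm by $\cosh\beta+r\sinh\beta\cos(\phi-\phi_0)$ for some $r\in[0,1]$ and some $\phi_0$. The angular mean of this factor is $1+\eta_v$.

The angular mean of its power $-1/2$ is even and convex in $r$, so it is largest at $r=1$. Gauss's formula for the arithmetic–geometric mean [19] then bounds it by
$$
\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{\sqrt{e^\beta\cos^2(\phi/2)+e^{-\beta}\sin^2(\phi/2)}}=\frac1{\operatorname{AGM}(e^{\beta/2},e^{-\beta/2})}\le(1+\eta_v/2)^{-1/4}.
$$
The last step uses $\operatorname{AGM}(e^{\beta/2},e^{-\beta/2})=\operatorname{AGM}(\cosh\frac\beta2,1)\ge\cosh^{1/2}\frac\beta2$.

Condition on everything except the old and new angles at the selected sites. Then $Z$ and $Z'$ are independent. Let $Z_0$ be the norm with the selected boosts removed. Averaging one angle at a time gives
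$$
\mathbb EZ'=Z_0\prod_{v\text{ selected}}(1+\kappa\eta_v),\qquad \mathbb EZ^{-1/2}\le Z_0^{-1/2}\prod_{v\text{ selected}}(1+\eta_v/2)^{-1/4}.
$$
So the conditional mean of $(Z'/Z)^{1/2}$ is at most the product, over the selected sites, of
$$
(1+\kappa\eta_v)^{1/2}(1+\eta_v/2)^{-1/4}\le1-0.09\min(\eta_v,1)+\kappa\eta_v/2 .
$$

By Lemma 5, $\mathbb E\eta_v=1/(s_v-2)\le2/s_v$. The event $\{\zeta_v\ge1,\ \Lambda_v\le2s_v\}$ has probability at least $1/(2e)$, so $\mathbb E\min(\eta_v,1)\ge0.09/s_v$. Each factor therefore has mean at most $1-\kappa/s_v$. Averaging over the selection,
$$
\mathbb E(Z'/Z)^{1/2}\le\prod_{v\in R}(1-p\kappa/s_v)\le e^{-\kappa\theta J}.
$$
By Markov's inequality, $Z/Z'\ge e^{2\kappa\theta J}/16$ with probability at least $3/4$. Also $|C|\ge M$ with probability at least $1/2$. Hence $|C'|\ge Me^{2\kappa\theta J}/16$ with probability at least $1/4$, and (S16) gives (1).

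**The parameter bound.** The law of $C$ is symmetric, because applying a unitary that anticommutes with $Q(x_v)$ to one leg reverses its sign. So a Gaussian limit after affine rescaling is also a Gaussian limit after scaling alone. The rescaled $M$ then tends to the median of $|\mathcal N(0,1)|$.

Suppose $\theta\ge\theta_0>0$ along a subsequence. Passing to the limit in (1) at fixed $J$, the Gaussian tail at a level proportional to $e^{\theta_0J/125}$ would be at least $e^{-250J^2}/16$. This is false for large $J$. Hence $\theta\to0$. By Cauchy–Schwarz, $\theta\ge|R|^{3/2}/\sum_{v\in R}s_v$, which completes the proof. ∎

### C. Completion of the proof of Theorem 2

Theorem S1 and Lemma 3 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Under condition 3, Theorem 3 gives $ndD^{2a}/n^{3/2}\to\infty$, which is condition 1.

For the last assertion, each of $\log Z$ and $\log|\langle\psi|O_V(x)|\psi\rangle|$ is the sum of $\sum_v\log\|g_v\|^2$ and an independent function of the directions $g_v/\|g_v\|$. The variables $\|g_v\|^2$ are independent $\mathrm{Gamma}(s)$ with $s=dD^{2a}$. Their logarithms have log-concave densities and variance at least $1/s$.

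The sum of these logarithms thus has a log-concave density with variance at least $n/s$. A log-concave density is bounded by the reciprocal of its standard deviation, and adding an independent variable preserves this bound. Both logarithms therefore have densities bounded by $(dD^{2a}/n)^{1/2}$, which tends to zero. ∎
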